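# Voting by strategic disclosure of opinions on a social network

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which voting rules a society can apply to its initial opinions when its members can only choose when to disclose them. The setting is that of games of influence, with one binary issue, the unanimous aggregation procedure, and all opinions initially hidden. Agents cooperate, know the network and have perfect recall. A rule is implemented if diffusion always ends in a consensus on its outcome. Since speaking changes the listeners' opinions, the outcome may disappear before anyone has learnt what it is. We prove that every non-constant monotone rule, majority included, can nevertheless be implemented on every strongly connected network. All unanimous rules can be implemented if and only if the network is strongly connected and is either bipartite or a directed cycle. With state-based strategies only directed cycles have this property, and even majority can fail. When the network and its complement are both strongly connected, a rule is implementable exactly when its outcome can be protected during the first round in which somebody speaks. Deciding this for a rule given by a circuit is $\Sigma_2^p$-complete.

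## 1 Introduction

For an individual, voicing an opinion has two effects: it informs the others of what she thinks, and it changes what they think. For a society, the two effects are in conflict. A group that wishes to adopt the view of its initial majority must first find out what that view is, and each question it asks alters the opinions being counted.

The games of influence of Grandi, Lorini and Perrussel [6] contain this conflict in a simple form. At each step every agent reveals or hides her opinion, and she cannot lie. She changes her mind when her visible influencers all disagree with her. Consider two agents who trust each other and believe $p$, and five followers, each linked to one of the two, who believe $\neg p$. If everybody speaks, then after one step all seven believe $p$. The majority opinion has vanished, and no later action can bring it back.

In this work we ask *which functions of the initial opinions the agents can turn into a consensus, when each of them initially knows only her own opinion*. We consider one issue and cooperative agents who know the network and, unless stated otherwise, have perfect recall. The answers are as follows.

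- If the network and its complement are both strongly connected, only the first round in which somebody speaks matters. This gives an exact criterion for arbitrary rules (Theorem 1).
- On any network, a monotone rule is implementable if and only if it respects the unanimity of each source component (Theorem 2). For these rules, privately informed agents can reach every outcome that a fully informed moderator could guarantee.
- All unanimous rules are implementable if and only if the network is strongly connected and is bipartite or a directed cycle (Theorem 3).
- With the state-based strategies of [6], only directed cycles implement all unanimous rules, and majority fails on some connected undirected networks of degree 8 (Theorem 4).
- For rules given by circuits, deciding implementability on the networks of Theorem 1 is $\Sigma_2^p$-complete (Theorem 5).

### Related work and paper outline

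The closest earlier result is in [6]: on a fully connected network, agents who all want a consensus on one fixed opinion have an equilibrium in weakly dominant strategies. We borrow that strategy for the last phase of our protocols. Later work [7, 8] studies further solution concepts and the complexity of strategic reasoning. To our knowledge, consensus on a function of the hidden initial profile has not been studied in this model. General decidability results are available when actions are public [3], but they do not say which goals can be achieved.

Reaching a consensus on the initial majority is known elsewhere as density classification. No two-state cellular automaton solves it on all rings [9]. Balbi *et al.* [2] construct special networks on which the local majority rule does. Auletta *et al.* [1] show that sequential majority dynamics can overturn the initial majority on every undirected network of odd order other than the complete and the empty ones. Gossip with additional states computes majority on all connected graphs [4]. Our setting is not comparable with these: agents have memory and see every disclosure, but they can neither choose their update rule nor set their own opinion. The use of silence to convey information is a classical idea in distributed computing (see [5]).

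Section 2 presents the model. Section 3 shows how agents can communicate while keeping both opinions alive. Section 4 proves the five theorems, and Section 5 concludes.

## 2 Opinion diffusion and voting rules

In this section we recall the model of [6] for a single issue, and define what it means to implement a rule.

### 2.1 Opinions and disclosure

Let $N$ be a set of $n\ge 2$ agents. An *influence network* is an irreflexive directed graph $E$ on $N$. We write $i\to j$ if $i$ influences $j$, and set $\mathit{Inf}(j)=\{i: i\to j\}$ and $\mathit{Out}(i)=\{j:i\to j\}$. The *complement* of $E$ has an arc from $i$ to $j\neq i$ exactly when $i\not\to j$. A *source component* is a strongly connected component that no arc enters from outside.

A *profile* is a vector $x\in\{0,1\}^N$. It is a *consensus* if it is constant, and *mixed* otherwise. A *subcube* is a set of profiles obtained by fixing the opinions of some agents and leaving the others *free*.

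**Definition 1 (round).** In a round, a set $S$ of agents *speak*, that is, have their opinion visible. Agent $j$ *hears* the members of $S\cap \mathit{Inf}(j)$. She changes her opinion if and only if she hears somebody and nobody she hears agrees with her. All agents update simultaneously. The resulting profile is $x^S$, and the resulting *state* is $(x^S,S)$.

We use two immediate facts throughout.

- **(F1)** An opinion that nobody holds never returns.
- **(F2)** If all speakers hold $c$, then nobody abandons $c$, and everyone who hears a speaker ends the round holding $c$.

To *flood* $c$ is to let every agent speak exactly when she holds $c$. By (F2), if $E$ is strongly connected and somebody holds $c$, flooding gives a consensus on $c$ within $n-1$ rounds.

### 2.2 Strategies and implementation

As in [6], in state $(y,S)$ agent $i$ observes the set $S$, the opinions $y_j$ for $j\in S$, and her own opinion $y_i$. A *strategy* tells her whether to speak, as a function of all her observations so far. It is *state-based* if it depends on the last observation only. A *protocol* is a profile of strategies.

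A *rule* is a map $f:\{0,1\}^N\to\{0,1\}$. It is *unanimous* if it maps each consensus to its common value, and *monotone* if $y\le x$ implies $f(y)\le f(x)$. A monotone rule is unanimous exactly when it is non-constant.

**Definition 2 (implementation).** A protocol *implements* $f$ if, for every profile $x$, the history it induces from the state $(x,\emptyset)$ reaches a consensus on $f(x)$.

If the propositional formula $\varphi_f$ expresses $f$, this says that the protocol achieves the following common goal from every initial state in which all opinions are hidden:
$$\Big(\varphi_f\to \mathsf F\bigwedge_i \mathsf{op}(i,p)\Big)\wedge\Big(\neg\varphi_f\to \mathsf F\bigwedge_i \neg\mathsf{op}(i,p)\Big).$$

The *record* of a history is the sequence of sets of speakers, together with the opinions they show. Given a protocol, a fact is *known* if the record determines it. Every agent sees the record, so instructions may depend on known facts. By Definition 1:

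- **(F3)** If the opinions that the speakers and agent $j$ held before a round are known, then so is the opinion of $j$ after it.

### 2.3 Openings

Until somebody speaks, an agent can condition only on the time and on her initial opinion. Her choices then take the following form.

**Definition 3 (opening).** An *opening* is a pair $(X,Y)$ of sets of agents. The members of $X$ who hold 1 speak, the members of $Y$ who hold 0 speak, and nobody else does. It is *safe at $x$* if somebody holds $f(x)$ after it is played at $x$. A *plan* for $f$ is a list of openings such that, at every profile $x$, some opening in the list has a speaker and the first such opening is safe at $x$.

For a unanimous rule, an opening is safe wherever it has no speaker.

**Lemma 1.** *Suppose that a protocol implements $f$. Then $f$ is unanimous, and:*

1. *$f$ has a plan of length at most $n+1$;*
2. *some opening other than $(\emptyset,\emptyset)$ is safe at every profile;*
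3. *if the protocol is state-based, its first round is an opening that is safe at every profile and has a speaker at every mixed profile.*

*Proof.* Unanimity follows from (F1). Let $(X_t,Y_t)$ be the opening played in round $t$ if nobody has spoken before. By (F1), the first of these openings that has a speaker at $x$ is safe at $x$.

Let $Q_t$ be the set of profiles at which the first $t$ openings have no speaker. These sets decrease, and each is a subcube or empty. Their limit contains no mixed profile, so it is empty or a single consensus. Keep the openings with $Q_t\ne Q_{t-1}$, and append $(N,N)$ if the limit is non-empty. This list is a plan. Each of its openings lowers the dimension of the remaining subcube or empties it, which proves 1.

For 2, take the first $(X_t,Y_t)\neq(\emptyset,\emptyset)$. For 3, observe that a first round without speakers reproduces the initial state, which then repeats forever. ∎

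## 3 Communicating by disclosure

Throughout this section $E$ is strongly connected. A sequence of rounds is *harmless* if it never turns a mixed profile into a consensus. We show how to learn harmlessly, first the current profile and then the initial one. The labels 0 and 1 play symmetric roles, and we fix them when convenient.

### 3.1 Learning the current profile

Agent $z$ is an *anchor* if, for some $c$, it is known that $z$ and all of $\mathit{Out}(z)$ hold $c$. By (F2), if all speakers of a round are known to have held $c$, each of them is an anchor afterwards.

**Lemma 2.** *If there is an anchor, one harmless round makes the current profile known.*

*Proof.* Let the anchor $z$ hold 1. Agent $z$ speaks, together with all agents holding 0. The set of speakers identifies the old profile, and hence the new one. The members of the non-empty set $\mathit{Out}(z)$ hear $z$ and keep 1. The holders of 0 lie outside $\mathit{Out}(z)$, so they hear no 1 and keep 0. ∎

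**Lemma 3.** *Let the complement of $E$ be strongly connected. Suppose that the current opinions of a set $K$ are known, and that $K$ contains an arc or two agents who disagree. Then $O(n)$ harmless rounds make the current profile known.*

*Proof.* We use induction on $|N\setminus K|$. If $K=N$ there is nothing to do. Otherwise there are three cases.

*(a) Some $r,w\in K$ disagree and $r\not\to w$.* Let $r$ speak alone. Both keep their opinions and $r$ becomes an anchor, so Lemma 2 applies.

*(b) Some $z,z'\in K$ agree, say on 1, and $z\to z'$.* First let the agents speak who hold 0 and do not influence $z$. This is harmless, since $z$ keeps 1 and nobody abandons 0. If somebody speaks, she is an anchor and Lemma 2 applies.

If nobody speaks, every holder of 0 influences $z$. Let $z$ and all holders of 0 speak, which identifies the profile. If the profile was mixed, then $z$ hears only 0's and adopts 0, while $z'$ hears $z$ and keeps 1.

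*(c) Neither case applies.* Then both opinions occur in $K$, and any two members of $K$ who disagree influence each other. As the complement is strongly connected, there are $t\notin K$ and $v\in K$ with $t\not\to v$. Say that $v$ holds 1, and choose $u\in K$ holding 0.

Let $u$ and $v$ speak, and let $t$ speak if and only if she holds 1. Then $v$ hears only $u$ and adopts 0, while $u$ hears only 1's and adopts 1. The round is harmless and discloses the old opinion of $t$. By (F3), the induction hypothesis applies to $K\cup\{t\}$. ∎

### 3.2 Signalling the initial opinions

An agent whose opinion has been overwritten still remembers it. She can report it by speaking or keeping silent at an agreed moment, provided that both choices are harmless.

**Definition 4 (articulate agent).** Agent $a$ *can signal* at $y$ if there is $S\subseteq N\setminus\{a\}$ such that $y^S$ and $y^{S\cup\{a\}}$ are both mixed. She is *articulate* if, from every mixed profile, some sequence of at most $n+1$ sets of speakers leads to a profile at which she can signal.

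**Lemma 4.** *Let $x$ be the initial profile. Suppose that the current profile is known, that somebody holds $f(x)$, and that the initial opinions of all non-articulate agents are known. Then a consensus on $f(x)$ can be reached in $O(n^2)$ further rounds.*

*Proof.* If the current profile is a consensus, we are done. Otherwise take the articulate agents $a$ in turn. Move to a profile at which $a$ can signal, with witness $S$. Let $S$ speak, and let $a$ speak if and only if $x_a=1$. The profile stays mixed and known, and $x_a$ becomes known. At the end $x$ is known and both opinions are present, so we flood $f(x)$. ∎

It remains to find the articulate agents. Call an arc *split* if its two ends disagree.

**Lemma 5.** *From any mixed profile, any given arc can be made split in at most $n$ rounds.*

*Proof.* By strong connectivity some arc $u\to v$ is split. Let $v\to w$ be an arc that is not split, and let $u$ and $v$ speak. Agent $v$ hears only $u$ and changes her opinion. Agent $w$ hears $v$, who agreed with her, and keeps hers. So $v\to w$ is now split. Repeat this along a shortest path from $v$ to the tail of the given arc, and then on that arc, skipping arcs that are already split. ∎

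A *hub* is an agent who influences, and is influenced by, every other agent.

**Lemma 6.** *Every agent who is not a hub is articulate.*

*Proof.* Suppose first that some other agent does not influence $a$. The end of a shortest path from that agent to $a$ gives $r\to u\to a$ with $r\neq a$ and $r\not\to a$. By Lemma 5, reach a profile $y$ with, say, $y_r=1$ and $y_u=0$.

- If $y_a=1$, take $S=\{r,u\}$. Whether or not $a$ speaks, $u$ adopts 1 and $a$ adopts 0.
- If $y_a=0$, first let $r$ speak alone, so that $u$ adopts 1. Then take $S=\{r\}$. Whether or not $a$ speaks, $u$ keeps 1 and $a$ keeps 0.

Suppose now that everybody else influences $a$. As $a$ is not a hub, there is a path $a\to u\to w$ with $w\ne a$ and $a\not\to w$. Reach $y$ with, say, $y_a=1$ and $y_u=0$.

- If $y_w=0$, take $S=\emptyset$. Whether or not $a$ speaks, $a$ and $w$ keep their opinions.
- If $y_w=1$, take $S=\{u,w\}$. Whether or not $a$ speaks, $w$ adopts 0, while $a$ hears $w$ and keeps 1. ∎

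Hubs can fail to be articulate, but only in networks of a rigid shape.

**Definition 5 (exceptional network).** A network is *exceptional* if $N$ can be divided into *parts*, among them a singleton $\{a\}$ and another, possibly empty, part $L$, such that:

- each member of $L$ influences only $a$;
- each agent outside $L$ influences exactly the agents outside her own part.

Complete networks and stars are exceptional.

**Lemma 7.** *If some agent is not articulate, then $E$ is exceptional.*

*Proof.* By Lemma 6 this agent is a hub $a$. Fix a mixed profile witnessing that she is not articulate. Consider any mixed profile reachable from it in at most two rounds, so that $a$ cannot signal there. Say that $a$ holds 1. Let $D$ be the set of agents who disagree with $a$, and let $T=N\setminus(D\cup\{a\})$. We make three observations.

*(i) Every $v\in D$ influences every $t\in T$.* Otherwise $a$ could signal with $S=\{v\}$. If $v$ speaks alone, $v$ and $t$ keep their opinions. If $v$ and $a$ speak, they exchange their opinions.

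*(ii) If $T\ne\emptyset$, then $D$ contains no arc.* If $v\to v'$ in $D$ and $t\in T$, then $a$ could signal with $S=\{v,t\}$. In both cases $v'$ keeps 0 and $a$ keeps 1.

*(iii) If $a$ and one $v\in D$ speak, the new set of agents who disagree with $a$ is $(N\setminus\{a\})\setminus(D\cap \mathit{Out}(v))$.* Indeed, $a$ adopts 0. Everybody else hears $a$, and so ends with 1 unless she held 0 and hears $v$.

By (ii) and (iii), at most one round leads from the fixed profile to one with $D=N\setminus\{a\}$. By (iii), for any $v\neq a$, one more round leads to a mixed profile whose set $D$ is $D_v=N\setminus \mathit{Out}(v)$.

Let $L=\{v\neq a: \mathit{Out}(v)=\{a\}\}$, and take $v\notin L\cup\{a\}$. At the profile just reached we have $T\neq\emptyset$. By (i) and (ii), each $w\in D_v$ satisfies $\mathit{Out}(w)=N\setminus D_v=\mathit{Out}(v)$. Hence $w\notin L$ and $D_w=D_v$. Since $v\in D_v$, these sets partition $N\setminus(L\cup\{a\})$. Together with $L$ and $\{a\}$ they are the required parts. ∎

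## 4 Implementable rules

We can now answer our question, first in terms of openings and then in terms of the rule and the network.

### 4.1 The first disclosure

The hypothesis of the next theorem holds, for instance, in every strongly connected network in which each agent is linked, in either direction, to fewer than $n/2$ others.

**Theorem 1.** *Let $E$ and its complement be strongly connected. A rule is implementable if and only if it has a plan. In that case it has a plan of length at most $n+1$, and it can be implemented in $O(n^2)$ rounds.*

*Proof.* Necessity is Lemma 1. Conversely, play the openings of a plan until a non-empty set $S$ speaks. Somebody then holds $f(x)$, and the new opinions of $S$ are visible.

If $S$ contains an arc or two agents who now disagree, apply Lemma 3. Otherwise the speakers heard nobody, so they all held the opinion that they now show. They are anchors, and we apply Lemma 2.

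In both cases the current profile becomes known, and $f(x)$ is still held. There is no hub, since a hub would be isolated in the complement. All agents are therefore articulate by Lemma 6, and Lemma 4 concludes. The bound on the rounds follows by using a plan of length at most $n+1$, which now exists by Lemma 1. ∎

The hypothesis on the complement cannot be dropped.

**Example 1.** On the complete network with three agents, let $f(x)=x_1$ if $x_1=x_2$, and $f(x)=1-x_3$ otherwise. The single opening in which agents 1 and 2 always speak is a plan.

Compare the histories of a protocol from $(1,0,1)$ and from $(1,0,0)$. In both, the outcome is the opinion of the only dissenter. Agents 1 and 2 act identically in the two histories as long as agent 3 has been silent. If exactly one of them speaks, the outcome disappears in the history where she agrees with agent 3. If both or neither speak, the outcome disappears in any history where agent 3 speaks. So agents 1 and 2 can only keep or exchange their opinions, and $f$ is not implementable.

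### 4.2 Monotone rules

A set $A$ of agents is *$c$-decisive* if $f(x)=c$ whenever all of $A$ holds $c$. If $f$ is monotone and $f(x)=c$, the holders of $c$ in $x$ form a $c$-decisive set. The next lemma rests on a dichotomy: either one agent can safely be questioned alone, or everybody can safely speak at once.

**Lemma 8.** *Let $E$ be strongly connected and let $f$ be monotone and unanimous. Suppose that no opinion has changed so far, and that the initial profile $x$ is known to lie in a subcube $Q$ in which every non-articulate agent is fixed. Then a consensus on $f(x)$ can be reached in $O(n^2)$ further rounds.*

*Proof.* We use induction on the number of free agents. If $f$ is constant on $Q$, then by unanimity somebody holds its value, and we flood it. So assume that $f$ is not constant on $Q$.

Suppose that for some free $z$ one of the openings $(\{z\},\emptyset)$ and $(\emptyset,\{z\})$ is safe throughout $Q$, and play it. If $z$ is silent, her opinion is known and the induction hypothesis applies. If she speaks, she is an anchor, and Lemmas 2 and 4 apply.

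Otherwise we claim that $(N,N)$ is safe throughout $Q$. Suppose that it is unsafe at $x\in Q$, with, say, $f(x)=0$. As $f$ is monotone and non-constant on $Q$, some free agent $z$ has $x_z=0$. All of $\mathit{Out}(z)$ holds 1 in $x$, because a holder of 0 who heard $z$ would keep 0.

By assumption, $(\emptyset,\{z\})$ is unsafe at some $y\in Q$. There $z$ speaks alone and keeps 0. Hence $f(y)=1$, and every holder of 1 in $y$ belongs to $\mathit{Out}(z)$. This gives $y\le x$, and so $f(x)=1$, a contradiction.

We therefore let everybody speak. The new profile is visible, and Lemma 4 applies. ∎

By Lemma 7, this settles all strongly connected networks that are not exceptional. The remaining ones need their own openings.

**Lemma 9.** *On an exceptional network, every monotone unanimous rule is implementable in $O(n^2)$ rounds.*

*Proof.* The agent $a$ of Definition 5 is a hub, so the network is strongly connected. By Lemma 6, only hubs can fail to be articulate. We distinguish three cases.

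*Case 1: $L$ is decisive for some opinion, say 0.* Then $L\ne\emptyset$, so every hub belongs to $L\cup\{a\}$. Play $(L,\{a\})$, which discloses the initial opinions of all these agents.

If $x_a=1$, no opinion changes, and Lemma 8 applies. If $x_a=0$, every other agent hears only $a$ and ends with 0. Agent $a$ adopts 1 unless all of $L$ held 0, in which case $f(x)=0$. So the new profile is known and contains $f(x)$, and Lemma 4 applies.

*Case 2: $L$ is decisive for neither opinion, and another part $P$ is decisive for exactly one, say 0.* Play $(P,N\setminus P)$. The set of speakers identifies $x$, so it suffices to show that $f(x)$ survives, and then to flood it.

Suppose that $f(x)=0$. Some agent outside $L$ holds 0, as $L$ is not 0-decisive. The members of $P$ hear no 1. If that agent is in $P$, she keeps 0. If not, she speaks and all of $P$ ends with 0.

Suppose that $f(x)=1$. Some member of $P$ holds 1 and speaks, as $P$ is 0-decisive. Some agent outside $P$ holds 1, as $P$ is not 1-decisive. The latter hears the former and keeps 1.

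*Case 3: no part is decisive for either opinion, or some part $P\neq L$ is decisive for both.* If there is such a $P$, first let all its members speak. If they agree, the result is a consensus on $f(x)$. If not, no opinion changes and the opinions of $P$ become known. Should these determine $f(x)$, flood it.

In all remaining situations, let everybody speak. Suppose that an opinion $c$ disappears. Then no arc joins two of its holders, so they all lie in one part.

- If no part is decisive, it follows that $f(x)\ne c$.
- Otherwise this part is $P$, since $P$ contains both opinions. Everybody outside $P$ then holds $1-c$. As $f$ is monotone and is not determined by the opinions of $P$, again $f(x)\neq c$.

So $f(x)$ survives, and the new profile is visible. If it is a consensus, we are done. If it is mixed, we claim that $x_h$ is known for each hub $h$, so that Lemma 4 applies.

If some agent has $h$ as her only influencer, she now shows $x_h$. Otherwise $h$ herself shows $x_h$. Indeed, $h$ changes her opinion only if everybody else disagrees with her. Each other agent would then hear a speaker who agrees with her, and the new profile would be a consensus. ∎

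**Theorem 2.** *On any network, a monotone rule is implementable if and only if every source component is both 0-decisive and 1-decisive. In that case $O(n^2)$ rounds suffice. In particular, every non-constant monotone rule is implementable on every strongly connected network.*

*Proof.* A source component whose members agree never changes its opinion, so the condition is necessary.

Assume that it holds. Two disjoint sets cannot be 0-decisive and 1-decisive respectively. Hence there is a single source component $C$, and every agent is reachable from it.

In the first round, let the agents outside $C$ who hold 1 speak. This discloses all initial opinions outside $C$, and does not affect $C$. Fixing these opinions in $f$ gives a monotone unanimous rule on $C$.

If $|C|=1$, its member already holds $f(x)$. Otherwise implement the restricted rule within $C$, while everybody else is silent. Use Lemma 9 if the network on $C$ is exceptional. If it is not, all its agents are articulate by Lemma 7, and we use Lemma 8 with every agent free.

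After a fixed number $O(n^2)$ of rounds, all of $C$ holds $f(x)$. In the $k$-th further round, let the agents at distance less than $k$ from $C$ speak. By induction and (F2), all of them hold $f(x)$, and a consensus follows. ∎

The necessity argument also binds a moderator who knows $x$ and chooses the speakers. For monotone rules, then, hidden opinions do not reduce what can be implemented.

### 4.3 Influence network and arbitrary rules

Without monotonicity the structure of the network matters much more. Say that $f$ *defers* to $v$ if $f(x)=x_v$ at both profiles where $v$ disagrees with everybody else.

**Lemma 10.** *Let $f$ defer to $v$, and let $(X,Y)$ be safe at every profile. If $\mathit{Inf}(v)\cap X\ne\emptyset$, then $v\in Y$, and some $w\in \mathit{Out}(v)$ satisfies $\mathit{Inf}(w)\cap X\subseteq\{v\}$. The same holds with $X$ and $Y$ exchanged.*

*Proof.* At the profile where only $v$ holds 0, she hears a 1 and adopts it. By safety another agent $w$ must adopt 0. So $v$ speaks, and $w$ hears $v$ and no member of $X\setminus\{v\}$. ∎

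Call $E$ *bipartite* if $N$ can be split into two sides so that every arc joins different sides.

**Theorem 3.** *Every unanimous rule is implementable on $E$ if and only if $E$ is strongly connected and is either bipartite or a directed cycle.*

*Proof.* Let $E$ be strongly connected and bipartite, with sides $X$ and $Y$. The opening $(X,Y)$ identifies $x$, and we check that it is harmless. Members of $X$ hear only 0's. Thus a holder of 0 in $X$ keeps 0, and a holder of 0 in $Y$ speaks and leaves the agents she influences holding 0. The argument for 1 is symmetric. We can therefore flood $f(x)$.

On a directed cycle, let everybody speak. The profile rotates by one step and is visible, so again we can flood $f(x)$.

Conversely, let every unanimous rule be implementable. If $C\ne N$ were a source component, we could not implement a rule that takes the value 1 when the holders of 0 are exactly $C$. So $E$ is strongly connected, which settles the case $n=2$.

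For $n\geq3$ there is a unanimous rule that defers to every agent. By Lemma 1, some $(X,Y)\neq(\emptyset,\emptyset)$ is safe for it at every profile. By Lemma 10, every arc starting in $X$ ends in $Y$, and every arc starting in $Y$ ends in $X$. Hence no arc leaves $X\cup Y$, and no arc leaves $X\cap Y$. It follows that $X\cup Y=N$, and that $X\cap Y$ is empty or equal to $N$.

If it is empty, $E$ is bipartite with sides $X$ and $Y$. If $X=Y=N$, Lemma 10 gives each $v$ an agent $w(v)$ whose only influencer is $v$. The map $w$ is injective, hence bijective. So every agent has exactly one influencer, and the strongly connected network $E$ is a directed cycle. ∎

### 4.4 State-based strategies

Our protocols use memory, and we now show that this cannot be avoided. For odd $m\geq 7$, let $R_m$ consist of $m$ triangles arranged in a ring. Each agent is linked, in both directions, to the other eight agents in her own triangle and the two adjacent ones. By Theorem 2, majority is implementable on $R_m$.

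**Theorem 4.** *With state-based strategies:*

1. *every unanimous rule is implementable on $E$ if and only if $E$ is a directed cycle;*
2. *majority is not implementable on $R_m$.*

*Proof.* 1. On a directed cycle, use the following instructions.

- If nobody is visible, speak.
- If everybody is visible, let $x$ be the visible profile rotated back by one step, and speak if you hold $f(x)$.
- Otherwise, speak if you agree with the visible agent of least index.

After the second round the visible agents are a non-empty set of holders of $f(x)$. From then on the instructions flood $f(x)$, and everybody is visible again only at a consensus.

Conversely, for $n\ge3$, apply the argument of Theorem 3 to the first round of a state-based protocol. If $X\cap Y=\emptyset$, nobody speaks at the mixed profile that is 0 on $X$ and 1 on $Y$. This contradicts Lemma 1. So $X=Y=N$, and $E$ is a directed cycle. For $n=2$, the only strongly connected network is a directed cycle.

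2. Let $(X,Y)$ be the first round of a state-based protocol implementing majority. A *$c$-test for $v$* is a pair of profiles that differ only at $v$, in which all neighbours of $v$ hold $c$ and exactly half of the agents other than $v$ hold 1. Tests exist because $8\le (n-1)/2$. The two profiles have different majorities, so they must lead to different states.

First, $X\cup Y=N$. Otherwise, since $X\cup Y\neq\emptyset$, some $v\notin X\cup Y$ has a neighbour in, say, $X$. In both profiles of a 1-test, $v$ is silent and ends with 1. They lead to the same state, a contradiction.

Second, $X\cap Y=\emptyset$. Suppose that $v\in X\cap Y$. Among the two other members of her triangle and one agent of an adjacent triangle, two lie in the same set, say $X$. Call them $v'$ and $u$, with $v'$ in the triangle of $v$. In both profiles of a 1-test the speakers are the same, and $v$ ends with 1. Every neighbour of $v$ hears $v'$ or $u$, and keeps 1. Again the two states coincide.

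If $X$ and $Y$ were both non-empty, some mixed profile would have no speaker, as in part 1. So, say, $X=N$ and $Y=\emptyset$. When exactly one agent in each triangle holds 1, the majority opinion 0 then disappears in the first round. ∎

### 4.5 Computational complexity

On a strongly connected network, a fully informed moderator can implement every unanimous rule by flooding. With hidden opinions, even recognising the implementable rules is hard.

**Theorem 5.** *Given a network that is strongly connected and has a strongly connected complement, and a Boolean circuit for a rule $f$, it is $\Sigma_2^p$-complete to decide whether $f$ is implementable.*

*Proof.* For membership, by Theorem 1 it suffices to guess a list of at most $n+1$ openings and check it at every profile.

For hardness we reduce from deciding the truth of $\exists u_1\dots u_k\,\forall z_1\dots z_m\,\varphi$, with $\varphi$ propositional and $k\ge1$. This problem is $\Sigma_2^p$-complete [10]. We identify an assignment $\alpha$ to the $u_i$ with the set of $k$ literals that it makes true.

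*The network.* The agents are $g,h,d$, the $2k$ literals $\ell$ over the $u_i$, a *shadow* $s_\ell$ of each literal, and $z_1,\dots,z_m$. The arcs are as follows:

- $g$ influences $h$, $d$ and every literal, and $d$ influences $h$;
- each literal influences its shadow, and both $u_1$ and $\neg u_1$ influence every $z_j$;
- every agent other than $g$ and $d$ influences $g$.

This network is strongly connected. Its complement joins $h$ in both directions to all literals, shadows and $z_j$, and contains the path $h,d,g,s_{u_1}$. So the complement is strongly connected too.

*The rule.* Call the following sets *special*: $\{h\}$, each pair $\{u_i,\neg u_i\}$, and each set
$$D_{\alpha,\beta}=\{s_\ell:\ell\in\alpha\}\cup\{z_j:\beta_j=1\}\quad\text{with }\varphi(\alpha,\beta)\text{ false}.$$
Let $D(x)$ be the set of agents who disagree with $g$. Put $f(x)=1-x_g$ if $D(x)$ is special, and $f(x)=x_g$ otherwise. A circuit for $f$ can be built in polynomial time. The rule is unanimous, treats the two opinions symmetrically, and defers to $g$ and to $h$.

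*Suppose that $f$ is implementable.* Take $(X,Y)\ne(\emptyset,\emptyset)$ safe at every profile. Every agent other than $g$ influences $g$ or $h$, and $h\to g$. So Lemma 10 gives $g\in X\cup Y$, and by symmetry we may assume that $g\in X$.

When exactly $u_i$ and $\neg u_i$ hold 0, the outcome is 0, and it disappears unless one of them speaks. Hence $Y$ contains an assignment $\alpha$.

If $g\in Y$, then Lemma 10 for $h$, who influences only $g$, gives $\mathit{Inf}(g)\cap Y\subseteq\{h\}$. This is impossible, since $\alpha\subseteq\mathit{Inf}(g)\cap Y$. So $g\notin Y$, and Lemma 10 for $g$ gives $\mathit{Inf}(g)\cap X=\emptyset$.

Suppose that $\varphi(\alpha,\beta)$ is false for some $\beta$. At the profile whose holders of 1 are exactly $D_{\alpha,\beta}$, the outcome is 1. None of these agents speaks, and each hears a literal of $\alpha$. The outcome disappears, a contradiction. So the formula is true.

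*Suppose that $\varphi(\alpha,\beta)$ holds for all $\beta$.* We show that the opening $X=\{g\}$, $Y=\{h\}\cup\alpha$ is safe at every profile. It suffices to consider a profile $x$ that it takes to a consensus.

- If $x_g=1$, then $h$ hears only $g$, so the consensus is on 1. Since $g$ keeps 1, no member of $Y$ spoke. Thus $D(x)\subseteq \mathit{Out}(g)\setminus Y$, which consists of $d$ and the literals outside $\alpha$. No subset of this set is special, so $f(x)=1$.
- If $x_g=0$, all speakers hold 0, so the consensus is on 0. Thus $D(x)$ consists of shadows of literals in $\alpha$ and of some $z_j$. By the choice of $\alpha$ it is not special, so $f(x)=0$.

Wherever this opening has no speaker, we have $x_g=0$ and $x_h=1$. There the opening $(\{g,h\},\{g,h\})$ exchanges the opinions of $g$ and $h$, and so is safe. The two openings form a plan, and Theorem 1 applies. ∎

## 5 Conclusions and future work

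In this paper we treated the timing of disclosure in games of influence as a voting procedure. For cooperative agents with perfect recall, we determined the implementable monotone rules on all networks, and the networks that implement all unanimous rules. When the network and its complement are strongly connected, we characterised all implementable rules and the complexity of recognising them. Since issues diffuse independently, the positive results with perfect recall extend to several issues, each with its own rule, by treating the issues in turn.

Several questions remain open. First, we have no exact criterion for non-monotone rules when the complement is not strongly connected, and Example 1 shows that plans do not suffice there. Second, we do not know exactly which networks implement majority with state-based strategies. Third, our agents share one goal. If each of them instead wants her own initial opinion to prevail, she may gain by speaking out of turn, and it is natural to ask which rules can then be implemented in equilibrium.
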